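# The Convex Closure of a Value Function: Paths, Resistance and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality between distributional robustness and regularization proposed by Derman and Mannor (2020) passes through the convex closure of the value function with respect to the transition kernel. This closure is the worst expected value of a Markov Decision Process (MDP) whose kernel is drawn once, with known mean and arbitrarily dependent rows. We ask what it is. For lazy kernels, we show that Nature can do nearly its worst by concentrating all motion on one random path. At long horizons, the worst-case loss then agrees up to a constant factor with a convex problem regularized by a one-sided Dirichlet energy. In the continuous-time undiscounted limit, the closure of the time to failure is exactly an effective resistance. A linear program approximates the worst-case loss within a factor arbitrarily close to $1/\lambda$, where $\lambda$ is the smallest holding probability, and some power of $1/\lambda$ is unavoidable unless P = NP. Finally, the regularizer gives out-of-sample guarantees from one transition per episode.

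## 1. Introduction

Distributionally robust MDPs describe a system whose transition kernel is random and whose law is only partly known. If the kernel is redrawn at every step, the expected value of a policy depends on its mean alone (Xu and Mannor, 2012; Chen et al., 2019). A patient or a machine, however, keeps the same kernel for a whole episode. Its rows may also be dependent, since one hidden weakness can speed up several stages of deterioration.

When a loss is convex in the uncertain parameter, Jensen's inequality compares its expectation with its value at the mean. Value functions are neither convex nor concave in the kernel. In order to use convex duality, Derman and Mannor (2020) therefore pass to their *convex closure*. At the end of the argument they substitute the value function back, so the closure is never computed. The two can differ by almost the whole range of values (Example 3.1).

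This study asks what the closure is. The question has a statistical meaning, because the closure is the best lower bound on performance that the mean kernel can justify. We find that it is governed by an electrical network whose conductances are the mean transition probabilities.

Sec. 2 sets up the problem. Sec. 3 reduces Nature's choice to random paths (Thm. 3.1), relates the closure to a regularized problem in both directions (Thm. 3.2), and identifies the effective resistance (Thm. 3.3). Sec. 4 gives an approximation algorithm and a hardness result, and Sec. 5 gives a finite-sample certificate. Proofs are deferred to the Appendix.

**Related Work.** Derman et al. (2021) prove an exact equivalence between robustness and regularization for rectangular robust MDPs by comparing Bellman operators. Grand-Clément (2026) surveys the reduction of resampled kernels to their means, and Benyamine et al. (2026) characterize the risk criteria under which a random kernel admits dynamic programming. Without rectangularity, robust policy evaluation is NP-hard (Wiesemann et al., 2013). Known tractable cases restrict the shape of the uncertainty set, for instance to factor models (Goyal and Grand-Clément, 2023) or norm balls (Kumar et al., 2025). We know of no earlier description of the closure, and of no algorithm for a static kernel with dependent rows whose mean lies in an arbitrary polytope.

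Several of our ideas come from network theory. Worst-case dependence among edge lengths was studied through paths and flows by Meilijson and Nádas (1979) and Weiss (1986). Lyons et al. (1999) bound first-passage times below by effective resistance. Those works concern optimal paths or flows in a random network, whereas our process follows its kernel and may cycle. The square-root metric in our dual argument is that of Duffin (1962). Our hardness proof adapts the idea behind minimum-label path problems (Hassin et al., 2007).

**Notation.** We write $a_+=\max\{a,0\}$. Inequalities between matrices are entrywise.

## 2. From Value Functions to Their Convex Closure

### 2.1. Markov Decision Process

Consider a finite MDP $\langle\mathcal S,\mathcal A,r,p\rangle$ with $S=|\mathcal S|\ge2$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Its horizon is $H:=\gamma/(1-\gamma)$. Fix a deterministic stationary policy $\pi$ and an initial state $s$, and write
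$$p_{xy}:=p(y|x,\pi(x)),\qquad \ell(x):=1-r(x,\pi(x)).$$
The *loss* of a substochastic matrix $Q$ is
$$J(Q):=(1-\gamma)\sum_{t\ge0}\gamma^t(Q^t\ell)(s)\in[0,1].$$
The value function is $u(p):=v_p^\pi(s)=(1-J(p))/(1-\gamma)$.

### 2.2. Distributionally Robust MDP with a Known Mean

The convex closure $\breve{\mathrm{cl}}(u)$ is the largest closed convex function below $u$ on the set of kernels. It satisfies (Appendix A)
$$\breve{\mathrm{cl}}(u)(p)=\frac{1-L(p)}{1-\gamma},\qquad L(p):=\max\{\mathbb E J(P):\ \mathbb EP=p\},\tag{1}$$
where $P$ ranges over random stochastic matrices. We call $L(p)$ the *worst-case loss*. All multiplicative guarantees below refer to this loss.

**Definition 2.1.** A kernel is **$\lambda$-lazy** if $p_{xx}\ge\lambda$ for all $x$. It is **triangular** if its only cycles are self-loops.

Triangular kernels include finite-horizon problems and models of irreversible deterioration. A continuous-time chain observed at short intervals is $\lambda$-lazy with $\lambda$ close to one.

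## 3. Regularization and the Convex Closure

### 3.1. Path Kernels

**Definition 3.1.** Take distinct states $x_0=s,x_1,\dots,x_m$ with $m\ge0$, and *speeds* $c_0,\dots,c_{m-1}\in[0,1]$. Their **path kernel** $Q$ moves from $x_i$ to $x_{i+1}$ with probability $c_i$ and otherwise stays at $x_i$. The state $x_m$ is absorbing, and rows off the path are zero.

Put $\rho(c):=Hc/(1+Hc)$, which is increasing and concave on $[0,\infty)$. This is the expected discount incurred while waiting for a transition of speed $c$. With $w_0=1$, $w_{i+1}=w_i\rho(c_i)$ for $i<m$, and $w_{m+1}=0$, we have
$$J(Q)=\sum_{i=0}^m(w_i-w_{i+1})\,\ell(x_i).\tag{2}$$

Now treat the off-diagonal entries of $p$ as capacities, and define
$$L^\circ(p):=\max\{\mathbb EJ(Q):\ Q\text{ a random path kernel},\ \mathbb EQ_{xy}\le p_{xy}\text{ for }x\ne y\}.\tag{3}$$

**Theorem 3.1 (Reduction to Paths).** *If $p$ is $\lambda$-lazy with $\lambda\ge0$, then*
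$$\lambda L^\circ(p)\le L(p)\le L^\circ(p).$$
*If $p$ is triangular, then $L(p)$ equals the maximum in (3) with the constraint imposed also for $x=y$.*

Nature gains in two ways. It turns transitions that would help the agent into waiting. It also spends the capacity of an edge only in the episodes whose path uses that edge.

### 3.2. Robustification via Dirichlet Regularization

Let $\mathcal U$ be the set of functions $U:\mathcal S\to[0,1]$ with $U(s)=0$. Define the one-sided Dirichlet energy and the regularized loss by
$$\mathcal E_p(U):=\sum_{x,y}p_{xy}\,\big(U(y)-U(x)\big)_+^2,$$
$$\Omega(p):=\min_{U\in\mathcal U}\Big\{\max_y\big(\ell(y)-U(y)^2\big)+H\,\mathcal E_p(U)\Big\}.$$
This is a convex problem in the variables $U(y)^2$, because $(\sqrt b-\sqrt a)_+^2=\sup_{t\ge0}\{bt/(1+t)-at\}$.

**Theorem 3.2 (Two-Sided Regularization).** *If $p$ is $\lambda$-lazy with $\lambda\geq 0$, then for every reward function*
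$$\frac{\lambda\gamma^{S-1}}{e}\,\Omega(p)\le L(p)\le\Omega(p).$$
*Neither of the constants $1/e$ and $1$ can be improved.*

Thus $\Omega$ is a valid certificate for every kernel. When $H\ge S$ we have $\gamma^{S-1}\ge1/e$, and the certificate is tight within a factor $e^2/\lambda$. That factor does not depend on the number of states, the horizon or the rewards.

For a failure set $F\not\ni s$, define
$$\mathcal C(p):=\min\{\mathcal E_p(U):\ U\in\mathcal U,\ U=1\text{ on }F\},\qquad \mathcal R(p):=1/\mathcal C(p).$$
This is Dirichlet's principle for a network in which each transition $x\to y$ is a conductance $p_{xy}$ in series with a diode. So $\mathcal R(p)$ is the *effective resistance* from $s$ to $F$.

**Theorem 3.3 (Effective Resistance).** *If $\ell=\mathbf 1_F$ and $p$ is $\lambda$-lazy, then $\Omega(p)=\min\{1,H/\mathcal R(p)\}$ and*
$$\lambda\gamma^{S-1}e^{-\mathcal R(p)/H}\le L(p)\le\frac{1}{1+\mathcal R(p)/H}.$$

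The two sides meet in continuous time. Let $G$ be a generator for which $F$ is absorbing, and let $R<\infty$ be the resistance computed from its rates. Take $p=I+\tau G$ and $H=1/(\beta\tau)$, so that $\tau u$ is the time to failure discounted at rate $\beta$. As $\tau\to0$, every limit point of $\tau\,\breve{\mathrm{cl}}(u)(p)$ lies between $R/(1+\beta R)$ and $(1-e^{-\beta R})/\beta$. Both bounds tend to $R$ as $\beta\to0$. In this limit, *the convex closure of the mean time to failure is the effective resistance*.

**Example 3.1.** On $\{0,\dots,S-1\}$, let the chain move up with probability $\tau$ and down with probability $2\tau$ whenever possible, and otherwise stay. Take $s=0$ and $F=\{S-1\}$. The chain is reversible with weights $2^{-x}$, so $J(p)\le2^{1-S}$ for every $\gamma$. However, $\mathcal R(p)=(S-1)/\tau$, and Thm. 3.3 gives $\liminf_{\gamma\to1}L(p)\ge1-3\tau$. The mean model is exponentially safe, while a population with that mean can lose almost everything.

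## 4. Computing the Convex Closure

Discretizing (3) removes the factor $\gamma^{S-1}/e$.

**Theorem 4.1 (Linear Programming).** *Let $\epsilon,\delta\in(0,1)$. There is a linear program, of size polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$, whose value satisfies*
$$\mathrm{LP}(p)\le L(p)\le\frac{1+\epsilon}{\lambda}\,\mathrm{LP}(p)+\delta$$
*for every $\lambda$-lazy kernel with $\lambda>0$. For triangular kernels, the same bound holds with $\lambda$ replaced by $1$. The kernel enters only through the right-hand side of the constraints.*

The additive term can be absorbed. If $J(p)=0$, no state of positive loss is reachable and $L(p)=0$. Otherwise take $\delta=\epsilon J(p)\le\epsilon L(p)$.

We may also let $p$ be a variable of the program. The same guarantee then holds for the ambiguity set $\{\mu:\mathbb E_\mu P\in\mathcal P\}$, where $\mathcal P$ is *any* polytope of $\lambda$-lazy kernels given by linear inequalities. No rectangularity is needed, and the approximation becomes exact as $\lambda\to1$ and $\epsilon,\delta\to0$.

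The dependence on laziness is intrinsic.

**Theorem 4.2 (Hardness).** *There is an absolute constant $\nu>0$ with the following property. For every sufficiently small rational $\lambda>0$, it is NP-hard to distinguish*
$$L(p)\ge1-\lambda^{\nu}\qquad\text{from}\qquad L(p)\le\lambda^{\nu},$$
*given a $\lambda$-lazy kernel $p$, a loss that is the indicator of one state, and $\gamma$ in binary.*

Unless P = NP, the best polynomial-time approximation factor is therefore $\lambda^{-\Theta(1)}$ as $\lambda\to0$. For general kernels, no polynomial-time algorithm approximates $L\in[0,1]$ within any fixed additive error below $1/2$.

## 5. Out-of-Sample Performance Guarantees

Suppose that each episode draws a fresh kernel from an unknown law $\mu$ with mean $p$, and reveals a single transition. We observe $N$ episodes for each state-action pair and form the empirical kernel $\hat p$.

The law of these data depends on $\mu$ only through $p$. Hence any lower confidence bound that is valid for all $\mu$ lies below $\breve{\mathrm{cl}}(u)(p)$ with the same confidence. As $N$ grows, the next certificate reaches this limit up to the factor in Thm. 3.2.

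**Theorem 5.1 (Finite-Sample Certificate).** *Let $\epsilon\in(0,1)$ and*
$$\alpha:=2\sqrt{\frac SN}+\sqrt{\frac{S\log\big(|\mathcal A|(1+\sqrt N)\big)+\log(2/\epsilon)}{N}}.$$
*With probability at least $1-\epsilon$, simultaneously for all deterministic stationary policies, initial states, rewards and discount factors,*
$$\big|\sqrt{\Omega(\hat p)}-\sqrt{\Omega(p)}\big|\le\alpha\sqrt H,$$
*and consequently*
$$\mathbb E_{P\sim\mu}[v_P^\pi(s)]\ge\frac{1-\big(\sqrt{\Omega(\hat p)}+\alpha\sqrt H\big)^2}{1-\gamma}.$$

## 6. Discussion

The convex closure measures how quickly Nature can route a population toward bad states when it may spend the mean transition probabilities as it likes. For lazy kernels at long horizons, a Dirichlet penalty captures this up to a constant. For general kernels, no efficiently computable penalty does unless P = NP.

Three questions remain open. We determine the approximation factor only up to the exponent of $\lambda$. Our hardness proof uses an exponentially long horizon, so it does not exclude algorithms polynomial in both $S$ and $H$. Finally, Thm. 5.1 certifies any deterministic stationary policy selected from the data, but we give no efficient method for finding the best one.

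## A. Preliminaries on Convex Closures

Let $f$ be continuous on a compact convex subset of a Euclidean space. Its convex closure at $p$ is the minimum of $\mathbb Ef(P)$ over all laws with mean $p$, and a finitely supported law attains the minimum (Rockafellar, 1970, §17). This gives (1).

**Lemma A.1.** *If $Q$ is a random substochastic matrix with $\mathbb EQ\le p$, then $L(p)\ge\mathbb EJ(Q)$.*

*Proof.* Let $D_x=1-\sum_yQ_{xy}$, so that $\mathbb ED_x=\sum_y(p_{xy}-\mathbb EQ_{xy})$. Set
$$P_{xy}=Q_{xy}+D_x\,\frac{p_{xy}-\mathbb EQ_{xy}}{\mathbb ED_x},$$
omitting the second term if $\mathbb ED_x=0$. Then $P$ is stochastic and $\mathbb EP=p$. Since $P\ge Q$ and $\ell\ge0$, we have $J(P)\ge J(Q)$. ∎

For *tolls* $z=(z_{xy})_{x\ne y}$, write $\langle z,p\rangle=\sum_{x\ne y}z_{xy}p_{xy}$ and
$$b(z):=\max\{J(Q)-\langle z,Q\rangle:\ Q\text{ a path kernel}\}.$$
The path with $m=0$ shows that $b(z)\ge\ell(s)\ge0$.

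**Lemma A.2.** *We have $L^\circ(p)=\inf_{z>0}\{b(z)+\langle z,p\rangle\}$.*

*Proof.* Path kernels form a compact set, so the convex hull $\mathcal K$ of the pairs $(J(Q),Q)$ is compact. By (3),
$$L^\circ(p)=\max_{(j,q)\in\mathcal K}\ \inf_{z\ge0}\ \{j+\langle z,p-q\rangle\}.$$
The objective is affine in each argument, both domains are convex, and $\mathcal K$ is compact. The minimax theorem (Sion, 1958) therefore exchanges the two operations. By continuity, we may restrict to $z>0$. ∎

## B. Regularization and the Convex Closure

### B.1. Proof of Theorem 3.1

**Lemma B.1.** *For every stochastic matrix $P$, there is a random path kernel $Q$ with $\mathbb EJ(Q)\ge J(P)$ and $\mathbb EQ_{xy}\le P_{xy}$ for $x\ne y$. If $P$ is triangular, we can arrange $\mathbb EQ\le P$.*

*Proof.* First suppose that $P$ is triangular, and let $c_x=1-P_{xx}$. Each state $x$ with $c_x>0$ independently picks a successor $y\ne x$ with probability $P_{xy}/c_x$. Following these choices from $s$ gives a simple path that ends at an absorbing state. Let $Q$ be its path kernel with speeds $c_x$. Then $\mathbb EQ\le P$.

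Under $P$, each state is left at most once, and the destination is independent of the holding time. The trajectory therefore has the same law under $P$ as under the random kernel $Q$. Hence $\mathbb EJ(Q)=J(P)$.

For general $P$, let $V$ solve $V=(1-\gamma)\ell+\gamma PV$. Form $P'$ by moving to the diagonal every entry $P_{xy}$ with $y\ne x$ and $V(y)\le V(x)$. Then $P'V\ge PV$, so
$$(1-\gamma)\ell+\gamma P'V\ge V.$$
Iterating this monotone contraction gives $J(P')\ge J(P)$. Every remaining off-diagonal transition strictly increases $V$, so $P'$ is triangular. Apply the first case to $P'$. ∎

Applying Lemma B.1 to each atom of an optimal law in (1) gives $L\le L^\circ$.

Conversely, let $Q$ be optimal in (3). Use $Q$ with probability $\lambda$ and the zero matrix otherwise. The mean of this matrix is at most $p$ off the diagonal, and at most $\lambda\le p_{xx}$ on it. Lemma A.1 gives $L\ge\lambda L^\circ$.

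If $p$ is triangular, then so is every atom of a law with mean $p$. The last claim follows from Lemmas A.1 and B.1. ∎

### B.2. Proof of Theorem 3.2

**Claim (i). $L^\circ(p)\le\Omega(p)$.**

*Proof.* Fix $U\in\mathcal U$ and a path kernel $Q$. We may assume that all speeds are positive, since cutting the path at its first zero speed preserves $J(Q)$ and does not increase $\mathcal E_Q(U)$. As $U(x_0)=0$, the Cauchy–Schwarz inequality gives
$$U(x_i)^2\le\Big(\sum_{j<i}\big(U(x_{j+1})-U(x_j)\big)_+\Big)^2\le\mathcal E_Q(U)\sum_{j<i}\frac1{c_j}.\tag{4}$$
The definition of $\rho$ gives $w_{j+1}/c_j=H(w_j-w_{j+1})$ for $j<m$. Therefore
$$\sum_{i=0}^m(w_i-w_{i+1})\sum_{j<i}\frac1{c_j}=\sum_{j<m}\frac{w_{j+1}}{c_j}\le H.$$
The weights in (2) sum to one, so
$$J(Q)\le\max_y\big(\ell(y)-U(y)^2\big)+H\mathcal E_Q(U).$$
The energy is linear and nondecreasing in the off-diagonal entries of $Q$. Take expectations under a law feasible in (3), and minimize over $U$. ∎

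**Claim (ii). $L^\circ(p)\ge\theta\,\Omega(p)$, where $\theta=\gamma^{S-1}/e$.**

*Proof.* Fix $z>0$. Let $d(y)$ be the distance from $s$ to $y$ in the complete directed graph with edge lengths $\sqrt{z_{xy}}$. The triangle inequality gives
$$\mathcal E_p(d)\le\langle z,p\rangle.\tag{5}$$

Take $y\ne s$ and a parameter $h>0$. On each edge $f$ of a shortest path to $y$, use the speed $c_f=\min\{1,h\,d(y)/\sqrt{z_f}\}$. The total toll is at most $h\,d(y)^2$. Moreover,
$$\frac1{\rho(c_f)}=1+\max\Big\{\frac1H,\frac{\sqrt{z_f}}{Hh\,d(y)}\Big\}\le\frac1\gamma\exp\Big(\frac{\sqrt{z_f}}{Hh\,d(y)}\Big).$$
The path has at most $S-1$ edges. Keeping only the last term of (2), we obtain
$$b(z)+h\,d(y)^2\ge\gamma^{S-1}e^{-1/(Hh)}\,\ell(y).\tag{6}$$
This also holds for $y=s$.

Now choose $h=1/H$ and $U=\min\{1,d/\sqrt{\theta H}\}$. By (6) and $b(z)\ge0$, we have $\ell-U^2\le b(z)/\theta$ everywhere. Truncation does not increase the energy, so (5) gives $H\mathcal E_p(U)\le\langle z,p\rangle/\theta$. Hence $\theta\Omega(p)\le b(z)+\langle z,p\rangle$, and Lemma A.2 concludes the proof. ∎

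These two claims and Thm. 3.1 prove the stated inequalities.

**Claim (iii). Both constants are optimal.**

*Proof.* Let $p$ be the path kernel on $m+1$ states with all speeds equal to $\tau$, and let $\ell$ be the indicator of the last state. Then $\mathcal R(p)=m/\tau$, so $\Omega(p)=\min\{1,H\tau/m\}$ by the first step of B.3.

For $m=1$, we have $L(p)\ge J(p)=H\tau/(1+H\tau)$. Thus $L/\Omega\to1$ as $H\tau\to0$.

For $m\ge2$, take $H=m/\tau$, so that $\Omega(p)=1$. A random kernel with mean $p$ is almost surely a path kernel on the same path. Let $\bar c$ be the average of its speeds, so that $\mathbb E\bar c=\tau$. Concavity of $\log\rho$ gives
$$J(P)\le\rho(\bar c)^m=H\bar c\,\rho(\bar c)^{m-1}\big(1-\rho(\bar c)\big)\le\frac{H\bar c}{m}\Big(1-\frac1m\Big)^{m-1}.$$
Hence $L(p)\le(1-1/m)^{m-1}$. As $\tau\to0$, both $\lambda=1-\tau$ and $\gamma^m$ tend to one. Finally, let $m\to\infty$. ∎

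### B.3. Proof of Theorem 3.3

Let $U^*$ attain $\mathcal C=\mathcal C(p)$.

*The value of $\Omega$.* For $U\in\mathcal U$, put $a=\min_FU$. Then $\max_y(\ell(y)-U(y)^2)=1-a^2$. If $a>0$, the function $\min\{1,U/a\}$ is feasible for $\mathcal C$, so $\mathcal E_p(U)\ge a^2\mathcal C$. Equality holds for $U=aU^*$. Minimizing $1-a^2+Ha^2\mathcal C$ over $a\in[0,1]$ gives $\min\{1,H\mathcal C\}$.

*Upper bound.* Let $Q$ be a path kernel with positive loss, and let $x_i$ be its first state in $F$. Then $J(Q)\le w_i$. By (4),
$$\frac1{w_i}=\prod_{j<i}\Big(1+\frac1{Hc_j}\Big)\ge1+\frac1H\sum_{j<i}\frac1{c_j}\ge1+\frac1{H\mathcal E_Q(U^*)}.$$
Thus $J(Q)\le\rho(\mathcal E_Q(U^*))$, which also holds when $J(Q)=0$. Jensen's inequality gives $L\le L^\circ\le\rho(\mathcal C)$.

*Lower bound.* We may assume $\mathcal C>0$. Given $z>0$, let $y$ be a state of $F$ nearest to $s$ for the distance $d$. The function $\min\{1,d/d(y)\}$ is feasible for $\mathcal C$, so (5) gives $\mathcal C\,d(y)^2\le\langle z,p\rangle$. Taking $h=\mathcal C$ in (6) yields
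$$b(z)+\langle z,p\rangle\ge\gamma^{S-1}e^{-1/(H\mathcal C)}.$$
Apply Lemma A.2 and Thm. 3.1. ∎

## C. Computing the Convex Closure

### C.1. Proof of Theorem 4.1

Set $\eta=\epsilon/(2S)$, so that $(1+\eta)^S\le1+\epsilon$, and let
$$K=S+\big\lceil\log(1/\delta)/\log(1+\eta)\big\rceil.$$
Define $\rho_k=\gamma(1+\eta)^{-k}$ for $0\le k\le K$, and $\rho_\infty=0$. The *grid speeds* are $c^{(k)}=\rho^{-1}(\rho_k)$. They decrease from $c^{(0)}=1$ to $c^{(\infty)}=0$.

Build a network with nodes $(x,i,j)$, where $x\in\mathcal S$, $0\le i<S$ and $0\le j\le K$. The weight of such a node is $w=\gamma^i(1+\eta)^{-j}$. For each $y\ne x$ and $k\in\{0,\dots,K,\infty\}$, the node has an outgoing arc with the following data.

- The arc leads to $(y,i+1,j+k)$ if this is a node, and otherwise leaves the network.
- Its gain is $w(1-\rho_k)\ell(x)$.
- It places load $c^{(k)}$ on the entry $(x,y)$ and load $1-c^{(k)}$ on the entry $(x,x)$.

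The program maximizes the total gain of a nonnegative flow. One unit is supplied at $(s,0,0)$, outflow is at most inflow at every node, and the total load matrix is at most $p$. There are $O(S^3K^2)$ variables, and the coefficients have polynomial bit length.

**Claim (i). $\mathrm{LP}(p)\le L(p)$.**

*Proof.* The network is acyclic. A feasible flow is therefore the mean of a random sequence of consecutive arcs from $(s,0,0)$, possibly stopping early. The load of each arc is a stochastic row, but a sequence may use several rows at the same state.

Fix a sequence. Consider the auxiliary MDP whose actions at $x$ are the rows that the sequence uses at $x$, together with the zero row, which ends the process. One history-dependent policy uses the rows of the sequence in order, each until the state changes, and then uses the zero row. As in (2), its loss is at least the gain of the sequence.

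In a finite discounted MDP, some deterministic stationary policy is optimal among all policies (Puterman, 1994, Ch. 6). Let $Q$ be the matrix of such a loss-maximizing policy. Then $J(Q)$ is at least the gain of the sequence, and $Q$ is at most its load. Averaging over sequences gives $\mathbb EQ\le p$, and Lemma A.1 applies. ∎

**Claim (ii). Every path kernel $Q$ admits a flow with load at most $Q$ and gain at least $(J(Q)-\delta)/(1+\epsilon)$.**

*Proof.* Round each speed independently to one of its two neighboring grid speeds, preserving its mean. Use speed zero at the last state. Follow the corresponding arcs until they leave the network. The expected load is at most $Q$.

Consider an index $i$ with $w_i\ge\delta$. All earlier factors satisfy $\rho(c_j)\ge\delta\ge\rho_K$, so rounding divides each of them by at most $1+\eta$. The rounded weight is therefore at least
$$w_i(1+\eta)^{-S}\ge(1+\eta)^{-K},$$
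and the sequence is still in the network at step $i$.

By concavity of $\rho$, the rounded speed $c_i'$ satisfies $\mathbb E[1-\rho(c_i')]\ge1-\rho(c_i)$. The expected gain at step $i$ is thus at least $(w_i-w_{i+1})\ell(x_i)/(1+\epsilon)$. Indices with $w_i<\delta$ contribute at most $\delta$ to (2) in total. ∎

Average these flows over an optimal law in (3), and multiply the result by $\lambda$. Each diagonal load is then at most $\lambda$, so the flow is feasible. This gives
$$L\le L^\circ\le\frac{1+\epsilon}{\lambda}\,\mathrm{LP}+\delta.$$
For triangular $p$, use the last statement of Thm. 3.1 instead. No scaling is then needed. ∎

### C.2. Proof of Theorem 4.2

A Label Cover instance has variables taking values in $\mathbb Z_q$, and $M$ constraints. Constraint $j$ concerns distinct variables $v_j,v_j'$ and requires $\sigma_j(a(v_j))=a(v_j')$ for a given map $\sigma_j$. We use the following consequence of Arora et al. (1998) and Raz (1998).

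*There is an absolute constant $\kappa$ such that, for every $\delta\in(0,1/2)$ and some $q\le\delta^{-\kappa}$, it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most $\delta M$ constraints.*

Choose a rational $\epsilon$ between $\lambda^{1/(4\kappa+2)}$ and twice that number, and set $\delta=\epsilon^2/2000$. For small $\lambda$, we then have $\lambda q^2\le\epsilon$.

**Construction.** There are three special states: the initial state $s$, an absorbing failure state $\dagger$, and an absorbing safe state $\star$. The loss is $\ell=\mathbf 1_{\{\dagger\}}$. The remaining states are:

- a *label* $[v,a]$ for each variable $v$ and each $a\in\mathbb Z_q$;
- a *choice state* $(t,j)$ for each $t\in\mathbb Z_q$ and each constraint $j$;
- two *gates* $(t,j,a,1)$ and $(t,j,a,2)$ for each $t$, $j$ and $a$.

There are $n_g=2q^2M$ gates. Put $\xi=\epsilon^2/n_g$, identify $(t,M+1)$ with $\dagger$, and define a kernel $p^0$ as follows.

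| From | To |
|---|---|
| $s$ | $(t,1)$, with $t$ uniform |
| $(t,j)$ | $(t,j,a,1)$, with $a$ uniform |
| $(t,j,a,1)$ | forward to $(t,j,a,2)$ with probability $\xi$, otherwise to $[v_j,a+t]$ |
| $(t,j,a,2)$ | forward to $(t,j+1)$ with probability $\xi$, otherwise to $[v_j',\sigma_j(a)+t]$ |
| $[v,a]$ | $s$ with probability $1/q$, otherwise $\star$ |

Finally, set
$$p=\lambda I+(1-\lambda)p^0,\qquad 1-\gamma=\frac{\epsilon(1-\lambda)\xi^{2M}}{3M+2}.$$
The instance has polynomial bit length.

**Claim (i). If the instance is satisfiable, then $L(p)\ge1-\epsilon$.**

*Proof.* Let $a(\cdot)$ be a satisfying assignment, and draw $t\in\mathbb Z_q$ uniformly. Keep the gate rows of $p^0$, and make the other rows deterministic:

- $s$ leads to $(t,1)$;
- $(t',j)$ leads to $(t',j,a(v_j)+t-t',1)$;
- $[v,b]$ leads to $s$ if $b=a(v)+t$, and to $\star$ otherwise.

This random kernel $P^0$ has mean $p^0$, so $P=\lambda I+(1-\lambda)P^0$ has mean $p$.

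Every label that the process can meet sends it back to $s$. Under $P^0$, each attempt from $s$ takes at most $3M+2$ steps and reaches $\dagger$ with probability $\xi^{2M}$. Under $P$, the hitting time $T$ of $\dagger$ therefore satisfies $\mathbb ET\le(3M+2)\xi^{-2M}/(1-\lambda)$. It follows that
$$J(P)=\mathbb E\gamma^T\ge1-(1-\gamma)\mathbb ET\ge1-\epsilon.\qquad∎$$

**Claim (ii). If every assignment satisfies at most $\delta M$ constraints, then $L(p)\le22\epsilon$.**

*Proof.* Let $P$ be any random kernel with mean $p$. Almost surely, it uses only transitions allowed by $p$. Call a label *open* if it moves to $\star$ with probability at most $1/2$. Call a gate *slack* if it moves to its label with probability at most $1/2$.

By Markov's inequality, a label is open with probability at most $2(\lambda+1/q)\le4/q$, and a gate is slack with probability at most $2(\lambda+\xi)$. Let $n_v$ be the number of open labels of $v$, so that $\mathbb En_v\le4$. Consider three conditions on $P$:

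1. Every gate has forward probability less than $\epsilon$.
2. Fewer than $M/2$ gates are slack.
3. $\sum_j(n_{v_j}+n_{v_j'})<8M/\epsilon$.

Markov's inequality bounds their failure probabilities by $n_g\xi/\epsilon=\epsilon$, by $8(\lambda+\xi)q^2\le16\epsilon$, and by $\epsilon$, respectively. It remains to prove that $J(P)\le4\epsilon$ when all three hold.

Call a gate *blocked* if it is not slack and its label is not open. We show that every route from $s$ to $\dagger$ moves forward through a blocked gate. Suppose that some route does not. After its last visit to $s$, it stays within one copy $t$ and crosses two unblocked gates for each constraint.

By Condition 2, for more than $M/2$ constraints neither of these gates is slack, so both of their labels are open. By Condition 3, at most $M/4$ constraints have $n_{v_j}+n_{v_j'}\ge32/\epsilon$. Hence at least $M/4$ constraints have both labels open and $n_{v_j}n_{v_j'}\le(16/\epsilon)^2$.

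Assign to each variable $v$ an independent uniform element of $\{a:[v,a+t]\text{ is open}\}$, or any value if this set is empty. The expected number of satisfied constraints is at least $\epsilon^2M/1024>\delta M$, a contradiction.

From a blocked gate, the next two steps lead to $\star$ with probability at least $1/4$. The expected total number of visits to blocked gates is therefore at most $4$. By Condition 1, the probability of ever moving forward through one is at most $4\epsilon$. This bounds the probability of reaching $\dagger$, and hence $J(P)$. ∎

Taking $\nu=1/(8\kappa+4)$ gives $22\epsilon\le\lambda^\nu$ for small $\lambda$, which proves the theorem. ∎

## D. Out-of-Sample Performance Guarantees

### D.1. Proof of Theorem 5.1

Let $Z$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EZ=m$. Chernoff's bound controls either tail at level $a$ by $\exp\{-(a\log(a/m)-a+m)\}$. Since $\log(a/m)\ge2(1-\sqrt{m/a})$, the exponent is at least $(\sqrt a-\sqrt m)^2$. Therefore
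$$\mathbb P\big(|\sqrt Z-\sqrt m|>t\big)\le2e^{-t^2}.\tag{7}$$

Fix a policy and $U\in[0,1]^{\mathcal S}$. The episodes are independent, so $N\mathcal E_{\hat p}(U)$ is a sum of this kind, with mean $N\mathcal E_p(U)$. Apply (7) to all $|\mathcal A|^S$ policies and to all $U$ whose coordinates are multiples of $N^{-1/2}$. There are at most $(1+\sqrt N)^S$ such functions.

Rounding an arbitrary $U$ down to this grid changes each difference $U(y)-U(x)$ by at most $N^{-1/2}$. The entries of a kernel sum to $S$, so rounding changes both $\sqrt{\mathcal E_p(U)}$ and $\sqrt{\mathcal E_{\hat p}(U)}$ by at most $\sqrt{S/N}$. By a union bound, with probability at least $1-\epsilon$,
$$\big|\sqrt{\mathcal E_{\hat p}(U)}-\sqrt{\mathcal E_p(U)}\big|\le\alpha\qquad\text{for all policies and all }U\in[0,1]^{\mathcal S}.$$
This event does not depend on the initial state, the rewards or the discount factor.

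For $U\in\mathcal U$, the term $B=\max_y(\ell(y)-U(y)^2)$ is nonnegative. The map $x\mapsto\sqrt{B+Hx^2}$ is thus $\sqrt H$-Lipschitz. Minimizing over $U$ gives the first assertion. The second follows from $\mathbb E_\mu J(P)\le L(p)\le\Omega(p)$. ∎
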